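# A Short Convergence Proof for Asynchronous Stochastic Proximal Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This paper gives a short proof of the convergence theorem of He, Gong and Cui for the asynchronous stochastic proximal gradient method ARSPG. The non-convex and convex cases both follow from one inequality, evaluated at three points: the conditional mean of the next iterate, the current iterate and a minimizer. No auxiliary proximal step, stability lemma or Lyapunov function is needed. The theorem as originally printed is false, because of a lost factor 2, a shifted index and a missing stepsize condition. We prove it with corrections that examples show to be necessary. The result contains everything the original argument establishes, and both numerical constants in its non-convex bound are optimal.*

**Keywords:** Composite Optimization, Asynchronous Algorithms, Stochastic Proximal Gradient, Weak Convexity.

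## 1. Introduction.

Asynchronous methods let a server update the decision variable without waiting for slow processors. The gradients it uses are then both noisy and out of date. In sparse learning the regularizer may also be non-convex, as are SCAD [1] and MCP [2].

We consider the problem

$$\Phi^*:=\min_{x\in X}\ \Phi(x),\qquad \Phi:=h+r, \tag{1}$$

where $X\subseteq\mathbb R^d$ is compact and convex, $h$ has a Lipschitz gradient, and $r:X\to\mathbb R$ is lower semicontinuous. He, Gong and Cui [3] proposed the algorithm ARSPG for (1). Their main result [3, Theorem 3.1] bounds its projected gradient in the non-convex case and its optimality gap in the convex case. Our aim is a simpler proof of that result.

### 1.1. Related Work.

Table 1 lists the closest analyses. Ghadimi, Lan and Zhang [4] treat convex $r$ without delays. For non-convex $h$, they introduce a second, noise-free proximal step and prove that the proximal map is Lipschitz, so that the two steps are close. The same device appears in [5] and [3]. Xu, Jin and Yang [6] allow non-convex $r$, without delays, and absorb the noise by Young's inequality alone. That shortcut cannot give the constants required here (Example 4.1(iii)).

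With delays, Feyzmahdavian, Aytekin and Johansson [7, Theorem 1] obtain the convex bound for constant stepsizes and batch sizes, with one delay per batch. Davis, Edmunds and Udell [8] allow non-convex $h$ and $r$. They bound a different stationarity measure through a Lyapunov function of the recent iterates.

TABLE 1. The closest analyses.

| Reference | Non-convex $h$ | Non-convex $r$ | Delays | Device for the non-convex case | Convex case |
|---|---|---|---|---|---|
| [4] | yes | no | no | second proximal step and its stability | separate argument |
| [7] | no | no | yes | – | delayed recursion |
| [8] | yes | yes | yes | Lyapunov function | – |
| [3] | yes | yes | yes | second proximal step and its stability | separate argument |
| This paper | yes | yes | yes | inequality (9) | inequality (9) |

Our tools are classical. Inequality (9) is a form of the three-point inequality [9], and a deterministic convex version with delays is [10, Lemma 4.1]. The use of Young's inequality in the convex case follows [11, 7, 3]. Bounding staleness by the lengths of recent steps goes back to [12]; see also [13, Lemma 4]. We do not know of an earlier use of the conditional mean as a test point in this setting.

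### 1.2. Contributions.

- The second proximal step and its stability estimate are removed. The inequality that gives descent also bounds the noise, when tested at the conditional mean of the next iterate.
- The two cases share that inequality and one delay estimate. The delay estimate is a triangle inequality in $\mathbb R^N$, and replaces the nested sums that [3] handles separately in each case.
- The statement of [3, Theorem 3.1] is corrected. The noise term of our non-convex bound is half of what the argument in [3] yields.

Section 2 fixes the setting and Section 3 states the theorem. Section 4 gives the examples and Section 5 concludes. The proofs are in the Appendix.

## 2. Notions and Preliminaries.

Let $[N]:=\{1,\dots,N\}$ and $t_+:=\max\{t,0\}$, and let $D$ be the diameter of $X$. Norms are Euclidean, as in the proof in [3]. We write $h\in\mathcal C_L(X)$ if $\nabla h$ is $L$-Lipschitz on $X$. Integration along a segment then gives

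$$h(u)-h(y)-\langle\nabla h(y),u-y\rangle\le \frac L2\|u-y\|^2,\qquad u,y\in X. \tag{2}$$

A function $f$ is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. If $x$ minimizes such an $f$ over $X$, then

$$f(x)+\frac\mu2\|u-x\|^2\le f(u),\qquad u\in X. \tag{3}$$

Indeed, $0\le f(x+t(u-x))-f(x)\le t[f(u)-f(x)]-\frac\mu2t(1-t)\|u-x\|^2$ for $0<t<1$. Divide by $t$ and let $t\to0$.

The projected gradient is $g_X(x,v,\eta):=(x-x^+)/\eta$, where $x^+$ minimizes $\langle v,u\rangle+\frac1{2\eta}\|u-x\|^2+r(u)$ over $u\in X$.

## 3. Asynchronous Stochastic First-order Method.

### 3.1. Asynchronous Algorithm.

Fix $x_1\in X$, stepsizes $\eta_k>0$ and batch sizes $m_k\ge1$. At iteration $k$ the server receives $m_k$ stochastic gradients, computed at the earlier points $y_{k,i}:=x_{k-\tau_{k,i}}$, where $x_j:=x_1$ for $j\le0$. ARSPG sets

$$H_k=\frac1{m_k}\sum_{i=1}^{m_k}\nabla h(y_{k,i};\xi_{k,i}),\qquad x_{k+1}=\arg\min_{u\in X}\Big\{\langle H_k,u\rangle+\frac{\|u-x_k\|^2}{2\eta_k}+r(u)\Big\}. \tag{4}$$

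It stops after iteration $R$, where $R\in[N]$ is drawn independently of everything else. For the analysis we let (4) run for all $k\in[N]$.

Let $\mathcal F_k$ be a $\sigma$-field for which $x_1,\dots,x_k$ and the delays $\tau_{k,i}$ are measurable. Put $\delta_{k,i}:=\nabla h(y_{k,i};\xi_{k,i})-\nabla h(y_{k,i})$. The assumptions are those of [3], with the conditioning used in its proof written out.

**Assumption 1.** *For all $k$ and $i$,*

(**A**1) $\mathbb E[\delta_{k,i}\mid\mathcal F_k,\delta_{k,1},\dots,\delta_{k,i-1}]=0$;

(**A**2) $\mathbb E\|\delta_{k,i}\|^2\le\sigma^2$;

(**A**3) $0\le\tau_{k,i}\le\tau$.

The errors in a batch are orthogonal by (**A**1), so their average $\delta_k$ satisfies

$$\mathbb E[\delta_k\mid\mathcal F_k]=0,\qquad \mathbb E\|\delta_k\|^2\le\sigma^2/m_k. \tag{5}$$

Each $r(x_k)$ is integrable, because $r$ is bounded below and (4) gives $r(x_{k+1})\le r(x_k)+D\|H_k\|$.

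### 3.2. Theoretical Aspects of ARSPG.

Write $\Delta:=\Phi(x_1)-\Phi^*$ and $K:=\tau^2L^2+L+1$.

**Theorem 3.1.** *Suppose that $h\in\mathcal C_L(X)$ and that Assumption 1 holds.*

*(a) Case I: $\frac1{2\overline\eta}\|\cdot\|^2+r$ is $\beta$-strongly convex for some $\overline\eta,\beta>0$, while $h$ and $r$ may be non-convex. Let $\eta_k<\min\{1/K,\overline\eta\}$, and let $\mathrm{Prob}\{R=k\}$ be proportional to $w_k:=\eta_k-(K-\beta)\eta_k^2>0$. Then*

$$\mathbb E\|g_X(x_R,H_R,\eta_R)\|^2\le\frac{2\Delta+\frac{2\sigma^2}{\beta}\sum_{k=1}^N\frac1{m_k}}{\sum_{k=1}^Nw_k}. \tag{6}$$

*(b) Case II: $h$ and $r$ are convex, and $x^*$ solves (1). Let $c_k:=1/\eta_k-L(\tau+1)^2>0$ for all $k$, and let $R$ be uniform on $[N]$. Then*

$$\mathbb E\,\Phi(x_{R+1})-\Phi^*\le\frac1N\left[\sum_{k=1}^N\frac{\sigma^2}{2c_km_k}+\frac{\|x^*-x_1\|^2}{2\eta_1}+\Gamma\right], \tag{7}$$

*where $\Gamma:=\frac{D^2}2\sum_{k=2}^N\big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\big)_+$. In particular, $\Gamma=0$ for constant or non-decreasing stepsizes.*

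Appendix 6.1 contains the proof.

**Remark 3.1.** The statement printed in [3] differs from Theorem 3.1 in three places. Section 4 shows that it fails in each.

1. It has $\Delta$ where (6) has $2\Delta$. Inequality (19) of [3] carries the weights $w_k/2$, and the factor $1/2$ is lost in the final division. That argument actually gives the numerator $2\Delta+\frac{4\sigma^2}\beta\sum_k\frac1{m_k}$.
2. It has $x_R$ where (7) has $x_{R+1}$. Inequality (23) of [3] also concerns $x_{R+1}$, the last point the algorithm computes. To bound $x_R$, add $\Delta/N$ to the right side of (7), since $\sum_k[\Phi(x_k)-\Phi(x_{k+1})]\le\Delta$.
3. It omits $\Gamma$. The telescoping in (22) of [3] requires non-decreasing stepsizes, a condition stated explicitly in [4, Theorem 2(b)].

Under one further condition, the printed non-convex bound does hold.

**Corollary 3.1.** *In Case I, if $\beta+1/\overline\eta\le K$, then (6) holds with its right side halved.*

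The proof is in Appendix 6.2.

**Remark 3.2.** For MCP with parameter $\kappa$, the choice in [3] is $1/\overline\eta=1/\kappa+2\beta$. Since $K\ge1$, Corollary 3.1 covers the value $\kappa=20$ used there whenever $\beta\le0.3$.

## 4. Examples.

The proofs do not depend on this section. Throughout it, $X=[0,1]$, $r=0$, $\tau=0$, $m_k=1$ and $h$ is linear. We take $L=1$, so $K=2$.

**Example 4.1 (Case I).** Let $N=1$, $\beta>2$, $\overline\eta=1/\beta$ and $\eta_1=1/(\beta+2)$. Then $w_1=2\beta\eta_1^2$. Put

$$W:=w_1\,\mathbb E|g_X(x_1,H_1,\eta_1)|^2=2\beta\,\mathbb E|x_2-x_1|^2,$$

so that (6) reads $W\le2\Delta+2\sigma^2/\beta$.

(i) Take $h(x)=x$, $\sigma=0$ and $x_1=\eta_1$. Then $x_2=0$, $\Delta=\eta_1$ and $W=\frac{2\beta}{\beta+2}\Delta>\Delta$. So the printed bound fails, and letting $\beta\to\infty$ shows that the coefficient of $\Delta$ cannot be less than 2. The violation is strict, so it persists if $h$ and $r$ are made non-convex by subtracting a small $\varepsilon x^2$ from each, with $1/\overline\eta=\beta+2\varepsilon$.

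(ii) Take $h=0$, $x_1=1/2$ and $\delta_1=\pm1$ with equal probabilities. Then $\Delta=0$, $\sigma=1$ and $W=\frac{2\beta^2}{(\beta+2)^2}\cdot\frac{\sigma^2}\beta$. So the second constant 2 is also optimal.

(iii) Drop (**A**1), and take $\delta_1\equiv1$, $h(x)=(\beta-2)x/4$ and $x_1=1/4$. Then $x_2=0$ and $W-2\Delta=1/4$, while $\sigma^2/\beta\to0$ as $\beta\to\infty$. Hence an argument that uses only the size of the noise cannot prove $W\le2\Delta+C\sigma^2/\beta$ for any absolute constant $C$.

**Example 4.2 (Case II).** Let $\sigma=0$ and $x_1=1$.

(i) Take $h(x)=2x$ and $\eta_k=1/2$. Then $x_k=0$ for $k\ge2$, so $\mathbb E\,\Phi(x_R)-\Phi^*=2/N$. The printed bound is $1/N$.

(ii) Take $h(x)=x$ and $\eta_k=2^{-k-1}$. Then $\Phi(x_k)-\Phi^*=\frac12+2^{-k}$ for every $k$, while the printed bound is $2/N$. So for $N\ge4$ the term $\Gamma$ cannot be dropped, whichever iterate is returned.

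## 5. Conclusion.

Both convergence bounds for ARSPG follow from the quadratic growth of the subproblem that the algorithm solves. Testing at the conditional mean of the next iterate controls the noise, testing at the current iterate gives descent, and testing at a minimizer gives the convex rate. The zeroth-order bounds of [3] are deduced there from its Theorem 3.1, so the corrections in Remark 3.1 should be carried into them as well.

## 6. Appendix.

### 6.1. Proof of Theorem 3.1.

*Proof.* Let $s_k:=\|x_{k+1}-x_k\|$, which is zero for $k\le0$, and let $p_k:=\sum_{j=1}^{\tau}s_{k-j}$. The vector $p=(p_k)_{k\in[N]}$ is a sum of $\tau$ shifts of $s=(s_k)_{k\in[N]}$, each of norm at most $\|s\|$. The triangle inequality therefore gives

$$\|x_k-y_{k,i}\|\le p_k,\qquad \|p\|\le\tau\|s\|. \tag{8}$$

Define the linearization error and the model

$$e_k(u):=\frac1{m_k}\sum_{i=1}^{m_k}\big[h(u)-h(y_{k,i})-\langle\nabla h(y_{k,i}),u-y_{k,i}\rangle\big],\qquad f_k(u):=\Phi(u)-e_k(u)+\frac{\|u-x_k\|^2}{2\eta_k}.$$

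Up to an $\mathcal F_k$-measurable affine function, $f_k$ equals $r+\frac1{2\eta_k}\|\cdot\|^2$. It is thus $\mu_k$-strongly convex, with $\mu_k=\beta$ in Case I and $\mu_k=1/\eta_k$ in Case II. By (4), $x_{k+1}$ minimizes $f_k+\langle\delta_k,\cdot\rangle$. So (3) gives, for every $\mathcal F_k$-measurable $u\in X$,

$$\mathbb E[f_k(x_{k+1})-f_k(u)]+\frac{\mu_k}2\,\mathbb E\|u-x_{k+1}\|^2\le\nu_k:=\mathbb E\langle\delta_k,u-x_{k+1}\rangle. \tag{9}$$

By (5), the number $\nu_k$ does not depend on $u$. For every such $u$ and every $c>0$, Young's inequality gives

$$\nu_k\le\frac{\sigma^2}{2cm_k}+\frac c2\,\mathbb E\|u-x_{k+1}\|^2. \tag{10}$$

**Case I.** First take $u=\mathbb E[x_{k+1}\mid\mathcal F_k]\in X$, and put $V:=\mathbb E\|u-x_{k+1}\|^2$. Conditional Jensen's inequality for the convex function $f_k-\frac\beta2\|\cdot-u\|^2$ gives $\mathbb E[f_k(x_{k+1})-f_k(u)]\ge\frac\beta2V$. Hence $\beta V\le\nu_k$ by (9). Now (10) with $c=\beta$ yields $\nu_k\le\frac{\sigma^2}{2\beta m_k}+\frac{\nu_k}2$, that is, $\nu_k\le\frac{\sigma^2}{\beta m_k}$.

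Next take $u=x_k$. By (8), $\|\nabla e_k(z)\|\le L(p_k+\|z-x_k\|)$ on $X$. Integrating from $x_k$ to $x_{k+1}$ gives $e_k(x_{k+1})-e_k(x_k)\le L(p_ks_k+s_k^2/2)$. Thus (9), multiplied by 2, implies

$$\Big(\frac1{\eta_k}+\mu_k\Big)\mathbb E s_k^2\le2\,\mathbb E[\Phi(x_k)-\Phi(x_{k+1})]+L\,\mathbb E[2p_ks_k+s_k^2]+\frac{2\sigma^2}{\beta m_k}.$$

Sum over $k$. Since $\langle p,s\rangle\le\tau\|s\|^2$ by (8), and $(2\tau+1)L=K-(\tau L-1)^2\le K$, we obtain

$$\sum_{k=1}^N\Big(\frac1{\eta_k}+\mu_k-K\Big)\mathbb E s_k^2\le2\Delta+\frac{2\sigma^2}\beta\sum_{k=1}^N\frac1{m_k}. \tag{11}$$

As $\mu_k=\beta$ and $s_k=\eta_k\|g_X(x_k,H_k,\eta_k)\|$, the left side equals $\sum_kw_k\,\mathbb E\|g_X(x_k,H_k,\eta_k)\|^2$. Dividing by $\sum_kw_k$ proves (6).

**Case II.** Convexity gives $e_k(x^*)\ge0$, while (2) and (8) give $e_k(x_{k+1})\le\frac L2(p_k+s_k)^2$. Use (9) with $u=x^*$, and (10) with $u=x_k$ and $c=c_k$. With $a_k:=\mathbb E\|x^*-x_k\|^2$, this gives

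$$\mathbb E\,\Phi(x_{k+1})-\Phi^*\le\frac{a_k-a_{k+1}}{2\eta_k}+\frac{\sigma^2}{2c_km_k}+\frac L2\,\mathbb E\big[(p_k+s_k)^2-(\tau+1)^2s_k^2\big].$$

Sum over $k$. The last terms have a non-positive sum, because $\|p+s\|\le(\tau+1)\|s\|$ by (8). Since $0\le a_k\le D^2$, the first terms satisfy

$$\sum_{k=1}^N\frac{a_k-a_{k+1}}{2\eta_k}\le\frac{a_1}{2\eta_1}+\sum_{k=2}^N\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)\frac{a_k}2\le\frac{a_1}{2\eta_1}+\Gamma.$$

Dividing by $N$ proves (7). □

### 6.2. Proof of Corollary 3.1.

*Proof.* In Case I, $f_k$ is also strongly convex with the larger modulus $\mu_k=\beta+1/\eta_k-1/\overline\eta$. Using this modulus in the step $u=x_k$ gives (11) with the new $\mu_k$. If $\beta+1/\overline\eta\le K$, then

$$\frac1{\eta_k}+\mu_k-K\ge2\Big(\frac1{\eta_k}+\beta-K\Big)=\frac{2w_k}{\eta_k^2}.$$

Dividing (11) by $2\sum_kw_k$ proves the claim. □
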